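# Everywhere Sparse Minimum Energy Data Aggregation with Additive Error Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M²EDA problem asks for integral link capacities that support T rounds of data aggregation in an n–node sensor network and minimize the largest energy spent by a sensor. Kalpakis obtained everywhere sparse solutions within a factor 1 + 4n/T of the optimum. For crossing supermodular cut demands with smallest positive value ρ_min, his factor is 1 + 4n/ρ_min.

We remove n from the first bound. Any fractional solution can be rounded in polynomial time so that each sensor spends extra energy worth at most five of its most expensive packets. This gives the factor 1 + 5·min{1, κ/T}, where κ is the largest ratio, at a single sensor, of its most expensive packet operation to its cheapest transmission. The solution has at most 3|X| − 2 links inside every nonempty node set X. Unless P = NP, the factor is optimal up to the constant 5.

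For arbitrary integer–valued crossing supermodular demands, we obtain everywhere sparse solutions whose energy is at most 1 + ⌈log₂ n⌉/ρ_min times the fractional optimum, plus the cost of 65 packets. For the lifetime maximization problem MLDA, we lose fewer than 5κ + 1 rounds, whatever the size of the network.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; G.2.2 [Discrete Mathematics]: Graph Theory.

**General Terms:** Algorithms, Theory.

**Additional Key Words and Phrases:** in–network aggregation, iterative relaxation, crossing supermodular functions, weighted degree bounds.

## 1. INTRODUCTION

A sensor network that aggregates its measurements sends them, in each round, along a spanning tree directed towards a base station. Sensors pay for both sending and receiving, so the trees must be varied over time to spread the cost. Kalpakis et al. [2003] turned this scheduling task into a network design problem: choose an integral capacity for each link so that at least T packets can leave every nonempty set of sensors. In the MLDA problem the batteries are given and T is maximized. In the M²EDA problem T is given and the largest energy consumption is minimized.

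The fractional versions are solvable in polynomial time, and fast approximation schemes are known [Stanford and Tongngam 2009]. The difficulty lies in obtaining whole packets. Kalpakis [2010, Theorems 4.7 and 4.8] shows that basic fractional solutions have at most 4|X| links inside each node set X. He then scales such a solution up and rounds it down, which gives the factor 1 + 4n/ρ_min for every crossing supermodular demand ρ. For MLDA, Kalpakis and Tang [2009] round down a packing of at most n − 1 trees and lose at most n − 1 rounds. These guarantees approach the optimum only when the lifetime grows faster than the network.

A second line of work concerns degree–bounded directed network design. Bansal et al. [2009] obtain additive guarantees for *unweighted* degrees. For weighted degrees, which energy costs require, the guarantees are multiplicative. Nutov [2011] exceeds weighted out–degree bounds by a factor of 7 for intersecting supermodular demands, while also approximating an edge cost, and has similar results for in–degrees and crossing demands. Nutov and Segal [2012] give constant factors for lifetime problems. The usual reduction from crossing to intersecting demands treats the cuts that contain a root and the cuts that avoid it separately. It costs a constant factor, or an additive term proportional to the largest demand. For uniform connectivity in *undirected* graphs, rounding with a small additive loss of connectivity is known [Hershkowitz et al. 2024; Kumar and Swamy 2025].

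Let w_i be the largest energy that node i spends on one packet, let w = max_i w_i, and let OPT_f be the fractional optimum. Demands count packets, and we assume throughout that they are integers. The scaling argument of Kalpakis does not need this assumption. Our contributions are the following.

— For T rounds of aggregation, we find an integral solution of energy at most **OPT_f + 5w**, and one within a factor **1 + 5·min{1, κ/T}** of the integral optimum. Both have at most 3|X| − 2 links inside each nonempty X (Theorem 5.3).

— For every integer–valued crossing supermodular demand, we find an integral solution of energy at most **(1 + ⌈log₂ n⌉/ρ_min)·OPT_f + 65w**, with at most 4|X| − 4 links inside each nonempty X (Theorem 6.4). The main step rounds each capacity up or down with O(w_i) extra energy at each node i, while missing each cut demand by at most ⌈log₂ n⌉.

— For MLDA with optimal fractional lifetime T\*, we achieve the lifetime ⌊T\* − 5κ⌋ whenever this is positive (Theorem 7.1).

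— For each T ≥ 2 and each even κ ≥ 2, it is NP–hard to approximate M²EDA within a factor below 1 + ¼·min{1, κ/T} (Theorem 8.1).

For example, the experiments of Kalpakis [2010] have κ ≤ 11 and T = 1000. Our error bound there is 5.5% for every n, compared with 32% at n = 80. When κ is of order n or larger, the older bound can be the smaller one. Both roundings can start from the same basic solution, so one may keep the better output.

We use iterative relaxation [Singh and Lau 2007]. From Bansal et al. [2009] we take the idea of rounding up the edges that no remaining degree constraint involves, and then counting tight sets relative to the constrained nodes. Our main new ingredient handles entering and leaving cuts together. We identify a small obstruction to progress, which we call a *thin pair*, and show that any number of thin pairs can be removed in one phase at a loss of one unit per cut.

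Section 2 fixes notation and Section 3 bounds the support of basic solutions. Section 4 proves the counting lemma behind the rounding theorems of Sections 5 and 6. Section 7 treats MLDA, Section 8 gives lower bounds, and Section 9 concludes.

## 2. PRELIMINARIES

### 2.1 Cuts and demands

Let G = (V, E) be a loopless digraph with n ≥ 2 nodes and base station b. We write δ^in(S) and δ^out(S) for the edges entering and leaving S, and δ(X, Y) for the edges from X to Y. For a vector y and an edge set Q, let y(Q) = Σ_{e∈Q} y_e. Floors and ceilings of vectors are taken coordinatewise.

A *cut* is a nonempty proper subset S of V, and its *sides* are S and V − S. It *splits* X if X meets both sides. Two cuts *cross* if one splits both sides of the other. A family of cuts is *cross–free* if no two members cross. It is a *crossing family* if it contains X ∩ Y and X ∪ Y for any two members X, Y that cross. A family of sets is *laminar* if any two members are nested or disjoint. For a cross–free family, the sides that avoid b form a laminar family. A laminar family of nonempty subsets of an m–element set has at most 2m − 1 members.

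A *demand* is an integer–valued function ρ on cuts that is crossing supermodular:

ρ(X) + ρ(Y) ≤ ρ(X ∩ Y) + ρ(X ∪ Y) whenever X and Y cross.

Negative values are allowed. The smallest positive value of an input demand is denoted ρ_min; if there is none, the problem is trivial. A demand is *rooted* if it is positive only on cuts containing b. The demand ρ_{b,T} equals T on cuts containing b and 0 on the others. An integral vector supports T aggregation trees exactly when it meets ρ_{b,T} on every cut [Edmonds 1973].

The *slack* of S under y ≥ 0 is s_y(S) = y(δ^in(S)) − ρ(S). We say that y *covers* S if s_y(S) ≥ 0, and that S is *tight* if s_y(S) = 0. For crossing X and Y, counting edges gives

s_y(X) + s_y(Y) ≥ s_y(X ∩ Y) + s_y(X ∪ Y) + y(δ(X−Y, Y−X)) + y(δ(Y−X, X−Y)).  (1)

The next lemma is standard [Jain 2001; Melkonian and Tardos 2004].

**LEMMA 2.1.** *(a) If X and Y cross, a cut that crosses neither of them crosses neither X ∩ Y nor X ∪ Y. Hence, if X crosses a member L of a cross–free family 𝓛, then X ∩ L and X ∪ L each cross fewer members of 𝓛 than X does.*

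*(b) Let y ≥ 0 cover a crossing family 𝓕, and let 𝓛 be a maximal cross–free family of tight members of 𝓕. On the support of y, the vectors χ(δ^in(L)), L ∈ 𝓛, span χ(δ^in(X)) for every tight X ∈ 𝓕.*

PROOF. (a) Let K cross neither X nor Y. Some side of K lies in a side of X, and some side of K lies in a side of Y. These are the same side of K, since a side of X and a side of Y never cover V. This side of K is split by neither X ∩ Y nor X ∪ Y. For the second claim, note also that X ∩ L and X ∪ L do not cross L.

(b) Take a counterexample X crossing the fewest members of 𝓛. By maximality it crosses some L ∈ 𝓛. By (1), X ∩ L and X ∪ L are tight, and no support edge joins X − L and L − X. On the support, the vectors of X and L therefore have the same sum as those of X ∩ L and X ∪ L. The last two are in the span by (a), a contradiction. ■

### 2.2 The energy model

Node i pays a_{i,e} ≥ 0 for each packet on an incident edge e. In a sensor network, a_{i,ij} = τ_ij is the transmission cost, a_{i,ji} = r_i is the reception cost, and b pays nothing. Our rounding theorems allow arbitrary nonnegative coefficients, also at b. Put

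μ_i(c) = Σ_{e incident to i} a_{i,e} c_e,  μ_max(c) = max_i μ_i(c),  w_i = max_e a_{i,e},  w = max_i w_i.

Let κ be the maximum over sensors i of w_i / min_j τ_ij, with κ = ∞ if some sensor has a free transmission. If x covers ρ_{b,T}, then every sensor sends at least T packets. For finite κ this gives

w_i ≤ κ·μ_i(x)/T.  (2)

### 2.3 The linear program

The fractional M²EDA problem is

LP1: minimize μ subject to c ≥ 0, μ_i(c) ≤ μ for all i, and c(δ^in(S)) ≥ ρ(S) for all cuts S.

Its value is OPT_f. The value for integral c is OPT. We assume that the instance is feasible, that the data are rational, and that ρ is given by a value oracle with values of polynomial size. Appendix A shows that all linear programs and cross–free families used below can be handled in polynomial time.

## 3. THE SUPPORT OF A BASIC SOLUTION

Our rounding never adds a link, so sparsity needs to be proved only for LP1. We follow Goemans [2006] and Kalpakis [2010]. The treatment of the two orientations of a cut also appears in Hajiaghayi and Yun [2026].

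**LEMMA 3.1.** *Let (μ, x) be an extreme point of LP1, and let X ⊆ V be nonempty. At most 4|X| − 4 edges of the support of x lie inside X. If ρ is rooted, at most 3|X| − 2 do.*

PROOF. Assume m = |X| ≥ 2, and let E′ be the set of support edges inside X. Let 𝓛 be a maximal cross–free family of tight cuts. Suppose that a nonzero d ∈ ℝ^{E′} is orthogonal to the cut vectors of 𝓛 and to the m energy rows of X. By Lemma 2.1(b), both (μ, x + εd) and (μ, x − εd) are feasible for small ε, which is impossible. Hence |E′| is at most m plus the rank of the cut vectors of 𝓛 on E′.

Fix v ∈ X. The members of 𝓛 that split X induce cross–free bipartitions of X. Their sides avoiding v are laminar, so there are at most 2m − 3 bipartitions. The two orientations of a bipartition have vectors that differ by a sum of vectors χ(δ^in(u)) − χ(δ^out(u)), u ∈ X. On E′ these m vectors sum to zero. The rank is thus at most (2m − 3) + (m − 1), and |E′| ≤ 4m − 4.

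If ρ is rooted, the constraints for cuts avoiding b follow from c ≥ 0. We may then choose 𝓛 among the cuts containing b. The complements of its members are laminar and induce at most 2m − 2 nonempty proper subsets of X. Hence |E′| ≤ 3m − 2. ■

Lemma 4.6 of Kalpakis [2010] states the bound 3|X| for proper subsets X and all crossing supermodular demands. Its proof takes the restriction of a cross–free family to be laminar, which need not hold, so we do not use it.

## 4. EXTREME POINTS HAVE SMALL AVERAGE HEADROOM

For y ≥ 0, let F be the set of edges with y_e ∉ ℤ, and let f_e = y_e − ⌊y_e⌋. The *headroom* of node i is

h_i(y) = Σ_{e∈F incident to i} (1 − f_e).

Every z ≤ ⌈y⌉ satisfies

μ_i(z) ≤ μ_i(y) + w_i·h_i(y).  (3)

So the energy constraint of a node with small headroom can be dropped at little cost. We show that such nodes exist.

A *configuration* consists of y ≥ 0, a nonempty set W ⊆ V of *hubs*, and families 𝓘 and 𝓞 of nonempty subsets of V − b, with the following properties.

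(C1) Every edge of F has an end in W.

(C2) The family 𝓘 ∪ 𝓞 is laminar. The value y(δ^in(A)) is an integer for A ∈ 𝓘, and y(δ^out(A)) is an integer for A ∈ 𝓞.

(C3) The space N of vectors d ∈ ℝ^F with d(δ^in(A)) = 0 for A ∈ 𝓘 and d(δ^out(A)) = 0 for A ∈ 𝓞 has dimension at most |W|.

Sets S ⊊ S′ in 𝓘 form a *thin pair* if, with M = S′ − S,

— M contains no hub;

— some member of 𝓞, but no member of 𝓘, lies strictly between S and S′; and

— at most two edges of F lie in δ(S, M) ∪ δ(M, V − S′).

**LEMMA 4.1.** *In a configuration, let H = Σ_{i∈W} h_i(y).*

*(a) If 𝓘 is empty, then H < 5|W|.*

*(b) If there is no thin pair, then H < 30|W|.*

The proof occupies the rest of this section.

### 4.1 Local equations

Let F₁ and F₂ be the sets of edges of F with one and with two ends in W. The end of e ∈ F₁ outside W is its *foot*. Put σ_e = 1 if the foot is the head of e, and σ_e = −1 otherwise.

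*Atoms.* For a hub–free C ∈ 𝓘, collect the edges e ∈ F₁ with σ_e = 1 for which C is the smallest hub–free member of 𝓘 containing the foot. For a hub–free C ∈ 𝓞, do the same with σ_e = −1 and 𝓞. The nonempty sets so obtained are the *atoms*, and they are pairwise disjoint.

By (C1), for hub–free C ∈ 𝓘 the set F ∩ δ^in(C) is the disjoint union of the atoms of the members of 𝓘 contained in C. The same holds for δ^out and 𝓞. By induction on C, every atom g has f(g) a positive integer. Moreover, the equations of N for hub–free sets are equivalent to the equations d(g) = 0 for the atoms.

*Bands.* The *trace* of a set is its intersection with W. The members of 𝓘 ∪ 𝓞 with a given nonempty trace Z form a chain. A *slice* is a difference A′ − A of two members A ⊊ A′ of one chain. The *span* of the chain is its largest member minus its smallest. By laminarity, different chains have disjoint spans. Also, a hub–free member is contained in or disjoint from each slice. Therefore

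*the feet of an atom lie all inside or all outside any given slice.*  (4)

Consider an edge of F₁ with foot in the span of the chain with trace Z. Call it *outward* if it runs from Z to its foot or from its foot to W − Z, and *inward* otherwise. For A ⊊ A′ in this chain and d ∈ ℝ^F, we have

d(δ^in(A′)) − d(δ^in(A)) = Σ {σ_e d_e : e inward, with foot in A′ − A},

d(δ^out(A)) − d(δ^out(A′)) = Σ {σ_e d_e : e outward, with foot in A′ − A}.  (5)

If A and A′ are consecutive among the members of 𝓘 in the chain, the edges in the first sum form an *in–band*. If they are consecutive among its members of 𝓞, the edges in the second sum form an *out–band*. We ignore empty bands. The bands are pairwise disjoint.

Each atom or band g has the *local equation* Σ_{e∈g} σ_e d_e = 0. By (C2) and (5), Σ_{e∈g} σ_e f_e is an integer. Since 0 < f_e < 1, every atom and every band has at least two edges.

Let ν be the nullity of the system of all local equations on ℝ^F. In each chain, call the equations of N for its smallest member of 𝓘 and its smallest member of 𝓞, when these exist, *anchors*. By (5), the local equations and the anchors together define N. Hence

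ν ≤ |W| + (number of anchors).  (6)

*A graph representation.* Take Q ⊆ F₁ and some of the atoms and bands contained in Q. Form a multigraph with a vertex for each chosen atom or band, and one further *ground* vertex. Each e ∈ Q joins its chosen atom to its chosen band, with the ground standing in for either one if it is missing. Direct e from its atom end to its band end and give it the flow σ_e d_e. The chosen local equations then express flow conservation, so their nullity on ℝ^Q is the cycle rank of the multigraph.

Every vertex other than the ground has degree at least two, whereas a forest with an edge has two leaves. Thus

*if Q is nonempty, the chosen equations have nullity at least 1 on ℝ^Q.*  (7)

### 4.2 Counting with out–bands only

Let ν_o be the nullity on ℝ^F of the equations of all atoms and all out–bands. Let F′ ⊆ F consist of the edges in no atom, together with the edges of F₁ whose foot is in no span. We claim that

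2ν_o − H ≥ f(F′).  (8)

Partition F as follows. For each pair A ⊊ A′ of consecutive members of 𝓞 in a chain, one part consists of the edges with foot in A′ − A. The rest of F₁ forms a part Q₀, and F₂ is the last part. By (4), each atom and each out–band lies in one part. So both ν_o and H are sums over the parts, and we bound the contribution of each part to 2ν_o − H.

— A nonempty part Q of the first kind, with k atoms, has nullity at least max{1, |Q| − k − 1} ≥ (|Q| − k)/2, by (7). It contributes |Q| − f(Q) to H. Its contribution to 2ν_o − H is therefore at least f(Q) − k. Each atom g has f(g) ≥ 1, so this is at least f(Q ∩ F′).

— If Q₀ has k atoms, it contributes 2(|Q₀| − k) − (|Q₀| − f(Q₀)). This is at least f(Q₀), since |Q₀| ≥ 2k.

— An edge e ∈ F₂ contributes 2 − 2(1 − f_e) ≥ f_e.

Summing proves (8).

PROOF OF LEMMA 4.1(a). First delete from 𝓞 the sets that no edge of F leaves; this changes neither N nor H. Since 𝓘 is empty, ν = ν_o.

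Let ℓ be the number of inclusion–minimal nonempty traces. There are at most |W| + ℓ − 1 nonempty traces. This is clear for ℓ = 0. Otherwise their laminar forest has ℓ leaves and at most ℓ − 1 members with two or more children. It has at most |W| − ℓ members with exactly one child, because each of these has a hub of its own outside all leaves. By (6), ν ≤ 2|W| + ℓ − 1.

For each minimal trace take the smallest set A in its chain. These ℓ sets are pairwise disjoint and meet no span. Each has f(F ∩ δ^out(A)) ≥ 1. Consider an edge of F leaving A. If its tail is a hub, it lies in no atom, since 𝓘 is empty. Otherwise its foot is in A. In both cases it belongs to F′, so f(F′) ≥ ℓ. Now (8) gives

H ≤ 2ν − ℓ ≤ 4|W| + ℓ − 2 < 5|W|. ■

### 4.3 Counting with both kinds of bands

PROOF OF LEMMA 4.1(b). Let R be the number of in–bands. By (8), H ≤ 2ν_o ≤ 2(ν + R). There are at most 2|W| − 1 chains, so (6) gives ν < 5|W|. It suffices to prove R ≤ 2ν.

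In each chain, mark the smallest member, the largest member and all members of 𝓘. For consecutive marked sets B ⊊ B′, the edges with foot in B′ − B form a *segment*. We ignore empty segments. Each in–band lies in a segment, and different in–bands lie in different segments. By (4), an atom that meets a segment lies inside it.

Call an out–band *shared* if it meets at least two segments, and let p be the number of shared bands. For a segment Q, let t_Q be the number of shared bands meeting Q. Let ν_Q be the nullity on ℝ^Q of the equations of all atoms and bands contained in Q. By (7), ν_Q ≥ 1. Only the shared bands couple a segment to other edges, so

ν ≥ Σ_Q ν_Q − p,  2p ≤ Σ_Q t_Q,  R ≤ Σ_Q ν_Q.

We show that t_Q ≤ ν_Q for every segment Q. It then follows that ν ≥ ½ Σ_Q ν_Q ≥ R/2.

Let Q be defined by B ⊊ B′. If a shared band defined by Y ⊊ Y′ meets Q, then Y ⊊ B ⊊ Y′ or Y ⊊ B′ ⊊ Y′. Each alternative holds for at most one band, so t_Q ≤ 2. The only case to exclude is t_Q = 2 and ν_Q = 1.

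In that case the two shared bands are defined by members of 𝓞 with

Y₁ ⊊ B ⊊ Y₁′ ⊆ Y₂ ⊊ B′ ⊊ Y₂′.

So B and B′ are not ends of the chain. They are consecutive members of 𝓘, with a member of 𝓞 strictly between them.

Choose e₁, e₂ ∈ Q in the first and second shared band, respectively. In the multigraph of Q, both have their band end at the ground. All degrees are therefore at least two. As the cycle rank is 1, the multigraph is a single cycle, and no other edge end is at the ground. In particular, e₁ lies in an atom {e₁, e₁′}.

By (4), the foot of e₁′ is in Y₁′ − Y₁. If e₁′ were outward, it would belong to the first shared band and give the ground a third edge end. Hence e₁′ is inward, and it lies in the in–band of B and B′. In the same way, e₂ lies in an atom {e₂, e₂′} with e₂′ in that in–band.

The edges e₁, e₁′, e₂′, e₂ form a cycle, so they are all of Q. Thus Q has exactly two outward edges. With M = B′ − B, the outward edges of Q are precisely the edges of F in δ(B, M) ∪ δ(M, V − B′). So B and B′ form a thin pair, a contradiction. ■

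## 5. ROUNDING FOR ROOTED DEMANDS

Both of our algorithms have the following form, with a threshold K and a subroutine MOVE.

**Algorithm 1.** Rounding a fractional solution x.

```
1. y ← x;  W ← V
2. while W is nonempty do
3.     y ← MOVE(y, W)
4.     remove from W every node i with h_i(y) ≤ K
5.     round up y_e on every edge e with no end in W
6. return y
```

MOVE must return a vector y′ with

⌊y⌋ ≤ y′ ≤ ⌈y⌉ and μ_i(y′) ≤ μ_i(x) for all i ∈ W.  (9)

Line 5 decreases no cut and changes no energy in W. So at each call of MOVE, the vector y itself satisfies (9), and every vector satisfying (9) satisfies (C1).

**LEMMA 5.1.** *If Algorithm 1 terminates, its output z is integral, ⌊x⌋ ≤ z ≤ ⌈x⌉, and μ_i(z) ≤ μ_i(x) + K·w_i for all i.*

PROOF. The boxes [⌊y⌋, ⌈y⌉] are nested, and the last execution of line 5 makes y integral. Apply (3) at the moment when i leaves W. ■

**THEOREM 5.2.** *Let ρ be an integer–valued crossing supermodular demand, and let x ≥ 0 cover all cuts containing b. In polynomial time one can find an integral z that covers these cuts and satisfies ⌊x⌋ ≤ z ≤ ⌈x⌉ and μ_i(z) ≤ μ_i(x) + 5w_i for all i.*

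PROOF. Take K = 5. Let MOVE return an extreme point y′ of the polytope defined by (9) and the constraints of the cuts containing b. These cuts form a crossing family. Let 𝓞 consist of the complements of a maximal cross–free family of tight ones, and let 𝓘 be empty. Then (C1) and (C2) hold for y′.

If dim N > |W|, some nonzero d ∈ N has μ_i(d) = 0 for all i ∈ W. By Lemma 2.1(b), both y′ + εd and y′ − εd lie in the polytope for small ε, a contradiction. So (C3) holds.

By Lemma 4.1(a), line 4 removes a node in every iteration. There are at most n iterations, and Lemma 5.1 applies. ■

**THEOREM 5.3.** *Consider an M²EDA instance with a rooted, integer–valued, crossing supermodular demand. In polynomial time one can find an integral feasible solution c with*

μ_max(c) ≤ OPT_f + 5w.

*For ρ = ρ_{b,T} and finite κ, this solution satisfies μ_max(c) ≤ (1 + 5κ/T)·OPT_f. For ρ = ρ_{b,T} and any κ, one can also find in polynomial time an integral feasible solution c with*

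μ_max(c) ≤ (1 + 5·min{1, κ/T})·OPT.

*These solutions have at most 3|X| − 2 links inside every nonempty X ⊆ V.*

PROOF. Apply Theorem 5.2 to an optimal extreme point x of LP1. The output has its support inside that of x, so Lemma 3.1 gives the sparsity. The second bound follows from (2).

For the last bound we use threshold pruning, as in Lenstra et al. [1990]. For each value θ among the coefficients, delete the edges that have a coefficient above θ. Run the algorithm if the instance remains feasible, and keep the best output. The largest θ deletes nothing and gives the factor 1 + 5κ/T. Now let θ be the largest coefficient on the support of an optimal integral solution. Then θ ≤ OPT, and the output has energy at most OPT + 5θ ≤ 6·OPT. ■

The theorem also limits the routing state that a sensor must store.

**COROLLARY 5.4.** *Let ρ = ρ_{b,T}, let κ be finite, and let k divide T. There are k aggregation trees that, used for T/k rounds each, have maximum energy at most (1 + 5κ/k)·OPT_f.*

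PROOF. Apply Theorem 5.3 to ρ_{b,k}, whose fractional optimum is (k/T)·OPT_f. Extract k trees by Edmonds' theorem. ■

## 6. ROUNDING FOR CROSSING SUPERMODULAR DEMANDS

For general demands, thin pairs can occur. We remove them by discarding the cut constraints that lie between their two sets.

### 6.1 Pinning and discarding

To *process* a thin pair S ⊊ S′ at a vector y, we do three things.

— *Pin* S and S′: require these two cuts to remain tight.

— *Guard* S and S′: require z(δ^out(A)) ≥ ⌊y(δ^out(A))⌋ for A = S, S′ and all later vectors z.

— *Discard* all cuts V − Y with S ⊊ Y ⊊ S′.

A cut is *enforced* if it crosses no pinned set and has not been discarded. Holding a cut tight in order to control the cuts that cross it is a known device; see, for example, the pivots in [arXiv:2612.09940].

**LEMMA 6.1.** *The enforced cuts form a crossing family.*

PROOF. Let X and X′ be enforced and crossing, and let U be their intersection or their union. By Lemma 2.1(a), U crosses no pinned set. Suppose that U is discarded by a pair S ⊊ S′. Then U contains V − S′, misses S, and splits M = S′ − S.

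One of the two cuts, say X, splits M. Since X crosses neither S nor S′, it splits neither S nor V − S′. If X′ split S, then one side of X′ would lie inside S, because X′ does not cross S. The cut X would not split that side, so X and X′ would not cross. Hence X′ does not split S, and by the same argument it does not split V − S′.

It follows that one of X and X′ contains V − S′ and misses S. This cut is neither V − S′ nor V − S, since those cross no enforced cut. So it has been discarded, a contradiction. ■

### 6.2 One phase

**LEMMA 6.2.** *Let y ≥ 0 cover all cuts for a demand ρ. Let W be a nonempty set that meets every edge on which y is not integral, and let μ_i(y) ≤ μ_i(x) for i ∈ W. In polynomial time one can find y′ satisfying (9) such that*

*(i) Σ_{i∈W} h_i(y′) < 30|W|;*

*(ii) s_{y′}(U) ≥ 0 for cuts U avoiding b, and s_{y′}(U) ≥ −1 for cuts U containing b.*

PROOF. Start with nothing pinned, guarded or discarded, and repeat the following steps.

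1. Replace y by an extreme point of the polytope defined by (9), the constraints of the enforced cuts, the pinning equations and the guards.
2. Extend the pinned sets to a maximal cross–free family 𝓛 of tight enforced cuts. Let 𝓘 consist of the members of 𝓛 that avoid b. Let 𝓞 consist of the complements of the other members, together with the pinned sets whose guards hold with equality.
3. If there is a thin pair, process it. Otherwise return y′ = y.

*The steps are well defined.* Newly pinned sets are tight and enforced, and they avoid b. So the pinned sets remain laminar. They also remain enforced, because every discarded cut contains b. Processing a pair keeps the current y feasible.

*Termination.* Let Y ∈ 𝓞 lie strictly between the sets of a thin pair. Then Y ∉ 𝓘, so Y is not pinned, and V − Y is an enforced member of 𝓛. Hence the pair has not been processed before. All processed pairs come from the final laminar family of pinned sets, so there are O(n²) repetitions.

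*Proof of (i).* Conditions (C1) and (C2) hold; the sets added to 𝓞 for their guards already belong to 𝓘. By Lemmas 6.1 and 2.1(b), a direction in N preserves every tight enforced cut, every pinning equation and every tight guard. As in Theorem 5.2, extremality gives (C3). At termination there is no thin pair, so Lemma 4.1(b) applies.

*Proof of (ii) for cuts crossing no pinned set.* Enforced cuts are covered. Any other such cut is a discarded cut V − Y. Let S ⊊ S′ be the first pair that discarded it, and let ŷ be the vector at that time. The cut was enforced until then, so ŷ(δ^out(Y)) ≥ ρ(V − Y).

Let F̂ be the set of non–integral edges of ŷ, and let M = S′ − S. All other edges keep their values for the rest of the phase. No edge of F̂ lies inside M. Therefore, within F̂:

— δ^out(Y) and δ^out(S) differ only on δ(S, Y − S) ∪ δ(Y − S, V − S′);

— δ^out(Y) and δ^out(S′) differ only on δ(S, S′ − Y) ∪ δ(S′ − Y, V − S′).

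These two sets partition δ(S, M) ∪ δ(M, V − S′), which contains at most two edges of F̂. One of them thus contains at most one edge e of F̂. So there are A ∈ {S, S′}, an integer m and η ∈ {−1, 0, 1} such that

z(δ^out(Y)) = z(δ^out(A)) + m + η·z_e whenever ⌊ŷ⌋ ≤ z ≤ ⌈ŷ⌉.

Using the guard of A, we obtain

y′(δ^out(Y)) ≥ ⌊ŷ(δ^out(A))⌋ + m + ⌊η·ŷ_e⌋ > ρ(V − Y) − 2.

The middle expression is an integer, so it is at least ρ(V − Y) − 1.

*Proof of (ii) in general.* We use induction on the number of pinned sets that U crosses. If U crosses a pinned set S, then s_{y′}(S) = 0, and (1) gives

s_{y′}(U) ≥ s_{y′}(U ∩ S) + s_{y′}(U ∪ S).

Both cuts on the right cross fewer pinned sets, by Lemma 2.1(a). The cut U ∩ S avoids b, so its slack is nonnegative. The cut U ∪ S contains b exactly when U does. This proves (ii). ■

The last step shows why the losses from different thin pairs do not add up: only one of the two cuts produced by uncrossing can contain b.

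### 6.3 Integral solutions

**THEOREM 6.3.** *Let x ≥ 0 cover an integer–valued crossing supermodular demand ρ on all cuts. Let λ ≥ 2 be an integer, and let D = ⌈log_λ n⌉. In polynomial time one can find an integral z with ⌊x⌋ ≤ z ≤ ⌈x⌉ such that*

— *μ_i(z) ≤ μ_i(x) + 30λ·w_i for every node i;*

— *z(δ^in(S)) ≥ ρ(S) for cuts S avoiding b, and z(δ^in(S)) ≥ ρ(S) − D for cuts S containing b.*

PROOF. Obtain ρ_t from ρ by subtracting t on the cuts containing b. The subtracted function is modular, so ρ_t is a demand.

Run Algorithm 1 with K = 30λ. In iteration t, the vector y covers ρ_{t−1}, and MOVE is the procedure of Lemma 6.2 for ρ_{t−1}. Its output covers ρ_t. Pins, guards and discards are forgotten at the end of each call.

By Lemma 6.2(i), fewer than |W|/λ hubs have headroom above 30λ. So W is empty after at most D iterations, and Lemma 5.1 completes the proof. ■

**THEOREM 6.4.** *Consider an M²EDA instance with an integer–valued crossing supermodular demand ρ. Let λ ≥ 2 be an integer, and let γ = min{1, ⌈log_λ n⌉/ρ_min}. In polynomial time one can find an integral feasible solution c with*

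μ_max(c) ≤ (1 + γ)·OPT_f + (30λ + 5)·w

*and with at most 4|X| − 4 links inside every nonempty X ⊆ V. For λ = 2 this gives*

μ_max(c) ≤ (1 + ⌈log₂ n⌉/ρ_min)·OPT_f + 65w.

PROOF. Let x be an optimal extreme point of LP1, and take z and D from Theorem 6.3. The residual function ρ′(S) = ρ(S) − z(δ^in(S)) is a demand, by (1). It is nonpositive on cuts avoiding b, and ρ′(S) ≤ min{ρ(S), D} on all cuts.

If ρ′(S) > 0, then ρ(S) ≥ ρ_min, and so

γ·x(δ^in(S)) ≥ γ·ρ(S) ≥ min{ρ(S), D} ≥ ρ′(S).

Thus γx covers ρ′. Apply Theorem 5.2 to γx and ρ′ to obtain z′. Then c = z + z′ covers ρ on every cut, and

μ_i(c) ≤ (1 + γ)·μ_i(x) + (30λ + 5)·w_i for every i.  (10)

The support of c lies in that of x, so Lemma 3.1 gives the sparsity. ■

Suppose that κ is finite and every sensor is required to transmit, that is, ρ(V − i) > 0 for all i ≠ b. Then (2) holds with ρ_min in place of T, and (10) gives the factor 1 + (⌈log₂ n⌉ + 65κ)/ρ_min.

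## 7. INTEGRAL SOLUTIONS FOR MLDA

An MLDA instance gives each sensor i a battery ε_i > 0. It asks for the largest T such that some integral c covers ρ_{b,T} with μ_i(c) ≤ ε_i for all sensors. We use the scaling correspondence of Kalpakis [2010, Lemma 6.1].

**THEOREM 7.1.** *Consider an MLDA instance with finite κ and optimal fractional lifetime T\*. If T = ⌊T\* − 5κ⌋ is positive, one can find in polynomial time an integral solution of lifetime T that respects every battery. It has at most 3|X| − 2 links inside every nonempty X ⊆ V.*

PROOF. Divide the coefficients of each sensor i by ε_i, and solve LP1 with demand ρ_{b,1}. By scaling, its value is 1/T\*. An optimal extreme point x thus has μ_i(x) ≤ ε_i/T\* in the original coefficients, and Lemma 3.1 bounds its support.

Apply Theorem 5.2 to Tx and ρ_{b,T}. By (2) applied to x, the output c satisfies

μ_i(c) ≤ T·μ_i(x) + 5w_i ≤ (T + 5κ)·μ_i(x) ≤ ε_i. ■

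## 8. LOWER BOUNDS

We first show that the dependence on w, κ and T in Theorem 5.3 is right up to a constant.

**THEOREM 8.1.** *Fix integers T ≥ 2 and Δ ≥ 1. For M²EDA instances with demand ρ_{b,T} and κ = w = 2Δ, it is NP–hard to distinguish OPT ≤ T + 2Δ from OPT ≥ T + 3Δ. Hence, unless P = NP, no polynomial–time algorithm guarantees on these instances an additive error below w/2, or a factor below 1 + ¼·min{1, κ/T}.*

PROOF. We reduce from three–dimensional matching [Karp 1972]. Its input consists of disjoint sets A, B, C of equal size and a set of triples in A × B × C. Create a sensor for each element and for each triple. Give each a ∈ A its own T − 1 further sensors, called *relays*, and give each triple its own T − 2 relays. The edges are as follows.

— Each a ∈ A has edges to its relays and to the triples containing it.

— Each triple has edges to its relays, to its elements in B and C, and to b.

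— Each relay and each element of B ∪ C has an edge to b.

A transmission from a triple to b costs 1 + Δ, and every other transmission costs 1. Every sensor pays 2Δ per reception. Thus κ = w = 2Δ.

Suppose that a perfect matching exists. Each a ∈ A and each triple sends one packet to each of its relays. Each a sends its last packet to its matched triple. A matched triple sends one packet to each of its elements in B and C, and an unmatched triple sends two packets to b. All other sensors send T packets to b. The digraph is acyclic and every sensor sends T packets, so at least T packets leave every nonempty set of sensors. Each sensor spends at most T + 2Δ.

Conversely, suppose that a feasible solution has energy below T + 3Δ. Every sensor sends at least T packets, so it receives at most one. Each a ∈ A must therefore send a packet to some triple. That triple cannot also afford a packet to b. It has only T other out–neighbors, so it sends a packet to each of them, including its elements in B and C. No element receives two packets. Choosing one such triple for each a thus gives a perfect matching.

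Finally, (T + 3Δ)/(T + 2Δ) = 1 + κ/(2(T + κ)) ≥ 1 + ¼·min{1, κ/T}. ■

The coefficient 3 in the sparsity bound is also necessary.

**THEOREM 8.2.** *For each n ≥ 3 there is an instance with demand ρ_{b,T} in which every solution of energy at most OPT_f + 5w uses 3n − 5 links.*

PROOF. Place m = n − 1 sensors on a path whose edges are present in both directions and cost 1. Give each sensor an edge to b of cost 2, and let receptions be free. There are 3m − 2 = 3n − 5 links, and w = 2.

Let m divide T. For each sensor, use for T/m rounds the tree in which only that sensor sends to b. This solution has energy T + T/m.

If some link is unused, then some set of at most m − 1 sensors must send at least T packets directly to b. The energy is then at least T + T/(m − 1). For T > 10m(m − 1), this exceeds OPT_f + 5w. ■

## 9. CONCLUSIONS

For T rounds of aggregation, integrality costs each sensor at most five packets of energy, however large the network is. The best polynomial–time approximation factor is 1 + Θ(min{1, κ/T}) unless P = NP, and it is attained with fewer than 3|X| links inside every nonempty node set X. For general integer–valued crossing supermodular demands, the term 4n/ρ_min is replaced by ⌈log₂ n⌉/ρ_min together with an additive 65w.

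We do not know whether the logarithm is necessary. It arises because rounding up between phases destroys the tightness of the pinned cuts. Our algorithms use the ellipsoid method, and we have not evaluated them experimentally.

## APPENDIX A. Polynomial–Time Implementation

We use two results of Grötschel et al. [1988]. First, a submodular function given by a value oracle can be minimized in polynomial time over a family of sets described by forced elements, forbidden elements and implications between elements. Second, for a pointed rational polyhedron whose inequalities have polynomial size, a polynomial–time separation oracle yields an optimal extreme point in polynomial time, whenever an optimum exists.

Our linear programs have polynomially many constraints besides the cut constraints. Their right–hand sides are integers of polynomial size or the numbers μ_i(x), so sizes do not grow from one iteration to the next. It remains to find violated or tight enforced cuts. The family of all cuts is the special case in which nothing is pinned. For the cuts containing b, we additionally force b.

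Let 𝓐 be a laminar family of subsets of V − b that contains the pinned sets. For P ∈ 𝓐 ∪ {V − b}, partition V into *blocks*: the set V − P, the maximal members of 𝓐 properly contained in P, and the remaining nodes of P as singletons. Every cut that crosses no member of 𝓐 is a union of blocks for some P. To see this, take the smallest P that contains the side of the cut avoiding b. Conversely, each member of 𝓐 has a side inside one block, so no union of blocks crosses it.

There are polynomially many cuts with a single block on one side, and we test them directly. For the others, fix two blocks inside and two blocks outside, in all possible ways. Such a cut U is neither a member of 𝓐 nor the complement of one.

Suppose that a pair S ⊊ S′ discards some such U. Then U ⊊ V − S and V − U ⊊ S′, so neither V − S nor S′ lies in a block. Hence S and V − S′ each lie in a block. Not being discarded by this pair is then an implication: if U contains the block of V − S′, it contains the block of S.

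The enforced cuts with the four fixed blocks are therefore described by implications. Any two of them are nested or cross, so the slack is submodular on them by (1), and it can be minimized in polynomial time.

Taking 𝓐 to be the family of pinned sets gives a separation oracle. Taking 𝓐 to be the sides avoiding b of a cross–free family 𝓛 of tight enforced cuts, we either find a further such cut that can be added to 𝓛 or certify that 𝓛 is maximal. A cross–free family has O(n) members, so this builds the family required in Lemma 6.2. Thin pairs are then found by inspection.
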